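\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\{#1\}}

\begin{document}

\title{A Short Proof of the Cost-Delay Tradeoff for Renewable Energy Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a renewable energy supplier that serves delay tolerant consumers and covers its shortfalls on a spot market. Neely, Saber Tehrani, and Dimakis showed that a threshold rule with parameter $V$ has worst case delay $O(V)$ and average cost within $B/V$ of optimal. Their proof imports a theorem on the existence of an optimal stationary randomized policy. We give a self-contained proof, with the same hypotheses and constants, that has no such step. The rule is compared directly with an arbitrary competing policy, which is run on an independent copy of the input. The argument needs no convexity, no compactness, and no conditional expectations. It also applies when the supplier sets prices to maximize profit.
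\end{abstract}

\section{Introduction}

Wind and solar power cannot be produced on request, but many loads can wait. A supplier can therefore hold requests until its own energy is available, and turn to the spot market when prices are low or deadlines are near. Papavasiliou and Oren \cite{pap} treat this problem by dynamic programming. Neely, Saber Tehrani, and Dimakis \cite{ntd} treat it with a threshold rule that uses no statistical information.

In the model of \cite{ntd}, each slot $t\in\{0,1,2,\ldots\}$ brings a renewable supply $s(t)$, new requests $a(t)$, and a market price $\gamma(t)$. The supplier orders $x(t)$ extra units at cost $\gamma(t)x(t)$. Energy is not stored. Requests are served in First-In-First-Out (FIFO) order, and their backlog obeys:
\begin{equation}\label{eq:q}
Q(t+1)=\max[Q(t)-s(t)-x(t),0]+a(t)
\end{equation}
The main theorem of \cite{ntd} bounds the backlog, delay, and average cost of the threshold rule. The first two bounds are elementary. The cost bound rests on a result quoted from \cite{energy}: the best cost over all stabilizing policies is attained by a stationary randomized policy that ignores the queues.

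This paper removes that result from the proof. Its only role is to supply a competitor whose decisions are independent of the algorithm's backlog, so that the expectation of a product factors. But \emph{every} competitor has this property if it is run in a second, independent system. The two policies then see different prices, and so cannot be compared on each sample path. This does no harm. The threshold rule maximizes a function of the backlog and the price, and the maximum has the same distribution whichever system the price comes from. This observation is Lemma~\ref{lem:compare}. The rest of the proof uses the virtual queue of \cite{ntd} and the quadratic Lyapunov function of \cite{now}\cite{energy}. Those steps are shortened here and proved in full, but their ideas are not new.

The closest earlier argument of this kind is in \cite[Lemma 2, Theorem 6]{capacity}. It samples a random slot from a run of the competitor, and builds a nearly optimal stationary policy from the conditional law of the action given the state. Our proof shows that this policy need not be built. The streamlined analysis in \cite[Section II]{simple} forms the convex set of one-slot expectations, takes an optimal point in its closure, and quotes \cite{book} to identify that point with the true optimum. Recent work follows the same route \cite{renewal}. The measurability questions behind such constructions are studied in \cite{measurable}.

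Our argument should also be compared with proofs by duality. Huang and Neely \cite{huang} bound the drift by a Lagrange dual function. They then bound that function by the optimal cost through a zero duality gap theorem, which uses Carath\'eodory's theorem. Balseiro, Lu, and Mirrokni \cite{blm} show that weak duality is enough for a different problem, finite horizon allocation with budgets. Lemma~\ref{lem:compare} can be read as a weak duality inequality, and that principle is taken from these works. The independent system proves the inequality directly at the random backlog, so there is no dual problem to set up and no conditioning on the past. Independent copies are a classical device, as in the second sample of \cite{vc}. The pointwise inequality for a threshold rule is the one behind the Neyman--Pearson lemma \cite{np}.

Section~\ref{sec:main} contains the entire proof of the main theorem and relies on no cited result. Sections~\ref{sec:pricing} and~\ref{sec:noniid} cover the two extensions given in \cite{ntd}, to pricing and to arbitrary sample paths.

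\section{The Dynamic Allocation Algorithm}\label{sec:main}

Assume that $s(t)$, $a(t)$, $\gamma(t)$, $x(t)$ are non-negative and bounded by constants $s_{max}$, $a_{max}$, $\gamma_{max}$, $x_{max}$. Fix parameters $V>0$ and $\epsilon\geq0$, and assume throughout that:
\begin{equation}\label{eq:xmax}
x_{max}\geq\max[a_{max},\epsilon]
\end{equation}
Write $\mu(t)\triangleq s(t)+x(t)$ for the service offered on slot $t$, and let $m\triangleq s_{max}+x_{max}$. Let $c^*$ be the infimum, over all policies, in the problem:
\begin{align}
\text{Minimize:}\quad &\overline{c}\triangleq\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\expect{\gamma(k)x(k)}\label{eq:cost}\\
\text{Subject to:}\quad &\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\expect{Q(k)}<\infty\label{eq:stable}
\end{align}
We call a policy \emph{stabilizing} if it satisfies (\ref{eq:stable}). The policy $x(t)=x_{max}$ is one example.\footnote{In \cite{ntd} the cost is written as a limit. Allowing a $\limsup$ admits more competitors, and so can only strengthen the theorem.}

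\subsection{The Virtual Queue}

The virtual queue of \cite{ntd} receives $\epsilon$ units on each slot in which some request is waiting:
\begin{equation}\label{eq:z}
Z(t+1)=\max[Z(t)-\mu(t)+\epsilon1_{\{Q(t)>0\}},0]
\end{equation}

\begin{lem}\label{lem:delay} (Delay)
Suppose $\epsilon>0$, and that $Q(t)\leq Q_{max}$ and $Z(t)\leq Z_{max}$ for all $t$. Then no request waits more than $D\triangleq\lceil(Q_{max}+Z_{max})/\epsilon\rceil$ slots.
\end{lem}
\begin{IEEEproof}
Suppose a request from slot $t$ is still waiting after slot $t+D$. Then $Q(\tau)>0$ for $\tau=t+1,\ldots,t+D$. By FIFO, the total service $S$ offered on these slots is less than $Q(t+1)\leq Q_{max}$. Summing (\ref{eq:z}) over them gives the contradiction:
\[ Z(t+D+1)\geq\epsilon D-S>\epsilon D-Q_{max}\geq Z_{max} \]
\end{IEEEproof}

\subsection{The Lyapunov Function}

Define $L(t)\triangleq\frac12[Q(t)^2+Z(t)^2]$ and $B\triangleq m^2+a_{max}^2/2$. Since $\epsilon\leq m$, this $B$ equals the constant $\frac12(m^2+a_{max}^2)+\frac12\max[\epsilon^2,m^2]$ of \cite{ntd}.

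\begin{lem}\label{lem:drift} (One-Slot Growth)
On every sample path:
\begin{align}
L(t+1)-L(t)\leq B&+Q(t)[a(t)-\mu(t)]\nonumber\\
&+Z(t)[\epsilon-\mu(t)]\label{eq:drift}
\end{align}
\end{lem}
\begin{IEEEproof}
By (\ref{eq:q}), $Q(t+1)$ equals either $Q(t)+a(t)-\mu(t)$ or $a(t)$. By (\ref{eq:z}), $Z(t+1)$ lies between $0$ and $|Z(t)+\epsilon-\mu(t)|$. Hence:
\begin{align*}
Q(t+1)^2&\leq[Q(t)+a(t)-\mu(t)]^2+a_{max}^2\\
Z(t+1)^2&\leq[Z(t)+\epsilon-\mu(t)]^2
\end{align*}
Expand and add, using $|a(t)-\mu(t)|\leq m$ and $|\epsilon-\mu(t)|\leq m$.
\end{IEEEproof}

\subsection{The Threshold Algorithm}

Let $W(t)\triangleq Q(t)+Z(t)$. The algorithm of \cite{ntd} starts from $Q(0)=Z(0)=0$ and chooses:
\begin{equation}\label{eq:rule}
x(t)=x_{max}1_{\{W(t)>V\gamma(t)\}}
\end{equation}
It need only pay for the part of this order that is used, which is $\tilde{x}(t)\triangleq\min[x(t),\max[Q(t)-s(t),0]]$.\footnote{The formula printed in \cite{ntd} has $\min[Q(t)-s(t),0]$ where the maximum is evidently meant. We use only $\tilde{x}(t)\leq x(t)$, which holds under either reading.}

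\begin{thm}\label{thm:main} (Performance \cite[Theorem 1]{ntd})
Under (\ref{eq:xmax}), the algorithm (\ref{eq:rule}) has the following properties.

a) On every sample path and for all $t$:
\[ Q(t)\leq V\gamma_{max}+a_{max},\qquad Z(t)\leq V\gamma_{max}+\epsilon \]

b) Every request is served within $D_{max}$ slots, where $D_{max}=\infty$ if $\epsilon=0$, and otherwise:
\[ D_{max}=\lceil(2V\gamma_{max}+a_{max}+\epsilon)/\epsilon\rceil \]

c) Suppose $(s(t),a(t),\gamma(t))$ is i.i.d.\ over slots, with $\overline{s}\triangleq\expect{s(t)}$ and $\overline{a}\triangleq\expect{a(t)}$. If $\epsilon\leq\max[\overline{a},\overline{s}]$, then for every $t>0$:
\[ \frac1t\sum_{\tau=0}^{t-1}\expect{\gamma(\tau)\tilde{x}(\tau)}\leq\frac1t\sum_{\tau=0}^{t-1}\expect{\gamma(\tau)x(\tau)}\leq c^*+\frac BV \]
\end{thm}

In part (c) the distribution of the vector is arbitrary. Its support may be uncountable, and its three entries may depend on one another.

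\subsection{Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}[Proof of parts (a) and (b)]
Let $(U,u)$ stand for either $(Q,a_{max})$ or $(Z,\epsilon)$. In both cases $U(0)=0$ and:
\[ U(t+1)\leq\max[U(t)-x(t),0]+u \]
Suppose $U(t)\leq V\gamma_{max}+u$. Either $U(t)\leq V\gamma_{max}$, or else (\ref{eq:rule}) gives $x(t)=x_{max}\geq u$. Either way $U(t)-x(t)\leq V\gamma_{max}$, and so $U(t+1)\leq V\gamma_{max}+u$. This proves (a) by induction. Lemma~\ref{lem:delay} then gives (b).
\end{IEEEproof}

For part (c), define the mean shortfall of the renewable source:
\[ d\triangleq\max[\overline{a}-\overline{s},0] \]
The queues $Q(t)$, $Z(t)$ are bounded functions of the input before slot $t$. They are therefore independent of $(s(t),a(t),\gamma(t))$.

\begin{lem}\label{lem:compare} (Comparison with an Independent System)
If the input is i.i.d.\ over slots, then for every $t$:
\begin{equation}\label{eq:compare}
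V\expect{\gamma(t)x(t)}\leq Vc^*+\expect{W(t)[x(t)-d]}
\end{equation}
\end{lem}
\begin{IEEEproof}
Take any stabilizing policy. Run it in a second system that has the same input law and is independent of the first, and mark the variables of that system with primes. Fix $t$, and write $W=W(t)$ and $G\triangleq\expect{(W-V\gamma(t))x(t)}$. For every slot $k$, the pairs $(W,\gamma(t))$ and $(W,\gamma'(k))$ have the same law. Thus:
\begin{align}
G&=x_{max}\expect{\max[W-V\gamma(t),0]}\nonumber\\
&=x_{max}\expect{\max[W-V\gamma'(k),0]}\nonumber\\
&\geq\expect{(W-V\gamma'(k))x'(k)}\nonumber\\
&=\expect{W}\expect{x'(k)}-V\expect{\gamma'(k)x'(k)}\label{eq:swap}
\end{align}
The four lines use, in order, the rule (\ref{eq:rule}), the equality of laws, the bounds $0\leq x'(k)\leq x_{max}$, and the independence of the two systems.

By (\ref{eq:q}) we have $Q'(n)\geq\sum_{k=0}^{n-1}[a'(k)-s'(k)-x'(k)]$. Taking expectations, and recalling that $x'(k)\geq0$, gives:
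\[ \frac1n\sum_{k=0}^{n-1}\expect{x'(k)}\geq d-\frac{\expect{Q'(n)}}{n} \]
By (\ref{eq:stable}), $\expect{Q'(n)}$ stays bounded along some sequence $n\to\infty$. Averaging (\ref{eq:swap}) over $k<n$ along this sequence yields $G\geq d\,\expect{W}-V\overline{c}\,'$, where $\overline{c}\,'$ is the cost (\ref{eq:cost}) of the competitor. The competitor was arbitrary, so $G\geq d\,\expect{W}-Vc^*$. This is (\ref{eq:compare}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (c)]
We have $\overline{a}-\overline{s}\leq d$, and the hypothesis on $\epsilon$ says exactly that $\epsilon-\overline{s}\leq d$. Take expectations in (\ref{eq:drift}). Since the queues are independent of $a(t)$ and $s(t)$:
\begin{equation}\label{eq:mean-drift}
\expect{L(t+1)-L(t)}\leq B-\expect{W(t)[x(t)-d]}
\end{equation}
The last terms of (\ref{eq:compare}) and (\ref{eq:mean-drift}) cancel when the two are added:
\[ \expect{L(t+1)-L(t)}+V\expect{\gamma(t)x(t)}\leq B+Vc^* \]
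Sum over the first $t$ slots, use $L(0)=0$ and $L(t)\geq0$, and divide by $Vt$. This gives the second inequality in (c). The first holds because $\tilde{x}(\tau)\leq x(\tau)$ and $\gamma(\tau)\geq0$.
\end{IEEEproof}

The proof never asks how the competitor makes its decisions. It may be randomized, and it may know the whole future of its own input.

\section{Pricing for Maximum Profit}\label{sec:pricing}

In the second model of \cite{ntd}, the supplier also observes a demand state $y(t)$. It decides whether to admit requests, $b(t)\in\{0,1\}$, and posts a price $p(t)\in[0,p_{max}]$. The requests $a(t)\in[0,a_{max}]$ then arrive, with $a(t)=0$ if $b(t)=0$. Given all observations and decisions so far, their mean is $b(t)F(p(t),y(t),\gamma(t))$, where $F$ is measurable and is continuous in $p$. All policies in this section are causal. The profit on slot $t$ is:
\[ \phi(t)\triangleq b(t)p(t)a(t)-\gamma(t)x(t) \]
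Let $\phi^*$ be the supremum, over stabilizing policies, of the $\liminf$ time average of $\expect{\phi(t)}$.

Starting from empty queues, the algorithm of \cite{ntd} chooses $(b,p,x)$ on each slot to maximize:
\begin{equation}\label{eq:price-rule}
bF(p,y,\gamma)(Vp-Q)+(Q+Z-V\gamma)x
\end{equation}
at the current values of $Q$, $Z$, $y$, $\gamma$, with $x(t)$ given by (\ref{eq:rule}). Let $h(Q,Z,y,\gamma)$ denote the maximum. The statement in \cite{ntd} involves a number $a^*$. By definition, this is the mean request rate of a stationary policy whose mean profit is $\phi^*$ and whose mean offered service is at least $a^*$.

\begin{thm}\label{thm:price} (Profit \cite[Theorem 2]{ntd})
Parts (a) and (b) of Theorem~\ref{thm:main} hold for this algorithm. If $(s(t),y(t),\gamma(t))$ is i.i.d.\ over slots and $\epsilon\leq\max[a^*,\overline{s}]$, then for every $t>0$:
\[ \frac1t\sum_{\tau=0}^{t-1}\expect{\phi(\tau)}\geq\phi^*-\frac BV \]
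\end{thm}
\begin{IEEEproof}
The proof of (a) and (b) did not depend on how requests are generated. For the profit, run any policy in an independent system. As in (\ref{eq:swap}), for all $t$ and $k$:
\begin{align*}
&\expect{V\phi(t)-Q(t)a(t)+W(t)x(t)}\\
&\quad=\expect{h(Q(t),Z(t),y(t),\gamma(t))}\\
&\quad=\expect{h(Q(t),Z(t),y'(k),\gamma'(k))}\\
&\quad\geq V\expect{\phi'(k)}-\expect{Q(t)}\expect{a'(k)}\\
&\qquad\quad+\expect{W(t)}\expect{x'(k)}
\end{align*}
Combining this with the expectation of (\ref{eq:drift}) gives:
\begin{align}
&\expect{L(t+1)-L(t)-V\phi(t)}\leq B-V\expect{\phi'(k)}\nonumber\\
&\qquad\qquad+\expect{Q(t)}\expect{a'(k)-\mu'(k)}\nonumber\\
&\qquad\qquad+\expect{Z(t)}\expect{\epsilon-\mu'(k)}\label{eq:price-drift}
\end{align}
We claim that the left side is at most $B-V\phi^*$. If $\epsilon\leq a^*$, use the policy that defines $a^*$. The last two terms are then non-positive, and the claim follows.

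If $\epsilon\leq\overline{s}$, use any stabilizing policy. The last term is non-positive. The average over $k<n$ of the term before it is at most $\expect{Q(t)}\expect{Q'(n)}/n$, which tends to zero along some sequence $n\to\infty$. Averaging (\ref{eq:price-drift}) along this sequence, and then optimizing over the policy, proves the claim.

Summing the claim over the first $t$ slots completes the proof.
\end{IEEEproof}

\section{Non-I.I.D. Models}\label{sec:noniid}

Parts (a) and (b) of Theorem~\ref{thm:main} hold on every sample path. For completeness we also derive the sample path cost bound of \cite{ntd}. The argument is the one given there, and no simplification is claimed for it.

Fix a sample path and divide time into frames of $T$ slots. For frame $r$, consider all choices $x^*(\tau)\in[0,x_{max}]$ for which the frame sums of $a(\tau)-s(\tau)-x^*(\tau)$ and of $\epsilon-s(\tau)-x^*(\tau)$ are both non-positive. Let $c_r^*$ be the least frame average of $\gamma(\tau)x^*(\tau)$ among them.

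\begin{thm}\label{thm:universal} (Arbitrary Sample Paths \cite[Theorem 3]{ntd})
For all positive integers $R$ and $T$, the algorithm (\ref{eq:rule}) satisfies:
\[ \frac1{RT}\sum_{\tau=0}^{RT-1}\gamma(\tau)x(\tau)\leq\frac1R\sum_{r=0}^{R-1}c_r^*+\frac{BT}V \]
\end{thm}
\begin{IEEEproof}
Let $x^*$ attain $c_r^*$, and let $\tau=rT+j$ with $0\leq j<T$. Since $x(\tau)$ maximizes $(W(\tau)-V\gamma(\tau))x$ over $[0,x_{max}]$, Lemma~\ref{lem:drift} gives:
\begin{align*}
&L(\tau+1)-L(\tau)+V\gamma(\tau)[x(\tau)-x^*(\tau)]\\
&\qquad\leq B+Q(\tau)[a(\tau)-s(\tau)-x^*(\tau)]\\
&\qquad\qquad+Z(\tau)[\epsilon-s(\tau)-x^*(\tau)]
\end{align*}
Each queue moves by at most $m$ per slot, and each bracket on the right has magnitude at most $m$. Replacing $Q(\tau)$, $Z(\tau)$ by $Q(rT)$, $Z(rT)$ therefore changes the right side by at most $2jm^2\leq2jB$. After this replacement the queue terms have a non-positive sum over the frame. So the right sides sum to at most $B\sum_{j=0}^{T-1}(1+2j)=BT^2$. Sum over $r<R$, use $L(0)=0\leq L(RT)$, and divide by $VRT$.
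\end{IEEEproof}

\section{Conclusions}

The cost guarantee of \cite{ntd} is the sum of two inequalities. By (\ref{eq:compare}), $V$ times the excess cost on a slot is at most $\expect{W(t)[x(t)-d]}$. By (\ref{eq:mean-drift}), the time average of that quantity is at most $B$. The second inequality comes from squaring the queue updates. The first comes from placing the competitor in an independent system, which takes over the role of the optimal stationary randomized policy.

\end{document}
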